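# Logarithmic Returns to Compromise: Matching Advice under Random Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matching advice problem of Trabelsi, Adiga, Kraus and Ravi, an agent relaxes restrictions within a budget $\beta$ to maximize her probability of being matched in a random maximum matching. We ask how much flexibility can be worth when the matching is chosen by *random priority*. We prove that returns are at most logarithmic in every market: among any $K$ acceptable resources, some $k$ already give a $(\ln k-O(\ln\ln k))/\ln K$ fraction of the matching probability.

When each resource can be unlocked by one relaxation, we obtain a randomized polynomial-time approximation scheme for this probability, with arbitrary costs and no oracle. For unit costs, the best polynomial-time ratio is $1-(\ln\frac e{e-1}+o(1))/\ln\beta$, unless NP $\subseteq$ BPP. For general restrictions, $m$ resources, input length $\ell$ and fixed $\theta\in(0,1)$, time $\ell^{O(m^\theta)}$ suffices for ratio $\theta-o(1)$. Under the randomized Exponential Time Hypothesis, no larger constant ratio is possible in that time.

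## 1 Introduction

An instructor who fears being left without a classroom may agree to teach in a smaller room or a more distant building. Trabelsi et al. [1] ask which such concessions she should make when a Principal allocates rooms by a random maximum matching. Their approximation guarantee, $1-1/e$ for a greedy algorithm, assumes that all maximum matchings are equally likely.

They also describe a simpler lottery, in which the Principal shuffles the agents and runs a deterministic matching algorithm. If that algorithm tries to augment from each agent in turn, the result is the *random priority* lottery [4]. The two lotteries reward concessions very differently.

**Example:** Suppose each room is wanted by $d$ rivals who accept no other room, and the instructor accepts $j$ rooms. Under the uniform lottery she is matched with probability $j/(d+j)$. Under random priority the probability is about $H_j/d$ for large $d$, where $H_j=1+\frac12+\dots+\frac1j$.

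Here the rooms fill independently. In general, rivals can be moved along alternating paths, so the availability of different rooms is strongly dependent. Can some market make flexibility worth more than a logarithm? We show that none can, and that this changes the complexity of giving advice.

**Summary of contributions.** All results concern random priority, and all ratios refer to the probability of being matched.

<u>1. Logarithmic returns.</u> We prove an entropy inequality for the marginal values of an agent's options (Theorem 1). It implies that $k$ out of any $K$ options retain a $(\ln k-O(\ln\ln k))/\ln K$ fraction of her probability (Theorem 2). The example is therefore asymptotically extremal.

<u>2. Advice when single relaxations unlock resources.</u> We give a randomized approximation scheme for arbitrary costs. For unit costs we achieve ratio $1-(c^*+o(1))/\ln\beta$ in polynomial time, where $c^*=\ln\frac e{e-1}\approx0.459$ (Theorem 6). This constant is optimal unless NP $\subseteq$ BPP (Theorem 3). With unit costs and a probability oracle, the greedy algorithm of [1] already achieves $1-(1+o(1))/\ln\beta$ (Theorem 5).

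<u>3. Advice for general restrictions.</u> Ratio $\theta-o(1)$ is achievable in time $\ell^{O(m^\theta)}$ (Theorem 7). This trade-off is tight under the randomized Exponential Time Hypothesis (Theorem 4).

**Related work.** The closest work is [1]. Its sequels treat several rounds of matching [2] and advice that enlarges the matching [3]. Bogomolnaia and Moulin [4] study random priority under dichotomous preferences. We know of no earlier approximation results for advice under this lottery.

Our objective is the expected maximum of dependent random variables. For selecting such variables, the general guarantee is $1-1/e$ [5], while approximation schemes are known under independence [6, 7]. The time a random sample needs to span a set of targets is also studied for linear codes [8].

Theorem 1 resembles the influence inequalities of [9, 10], but it measures the influence of options rather than of independent random inputs. Its proof extends the usual inductive proof of the biased edge-isoperimetric inequality (see [11]). Our algorithms use the concave relaxation of [12], pipage rounding [13] and partial enumeration [14]. Our reductions use the hardness of coverage [15, 16] and random products in the style of [17].

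**Note:** Proofs that are only outlined in the text are given in full in the appendix.

## 2 The Advice Framework under Random Priority

**Agents, resources and restrictions.** We follow [1]. A bipartite compatibility graph joins $n$ agents $\mathbb X$ to $m$ resources $\mathbb Y$. Agent $x^*$ seeks advice, and $X=\mathbb X\setminus\{x^*\}$ is the set of her *rivals*. She has a set $R$ of restrictions with positive rational costs $\rho$, which add over sets. A list $\Gamma$ contains pairs $(y,R')$ with $y\in\mathbb Y$ and $R'\subseteq R$. Relaxing $A\subseteq R$ *unlocks* $y$, making it compatible with $x^*$, if $R'\subseteq A$ for some $(y,R')\in\Gamma$.

**Random priority.** The agents are considered in uniformly random order. An agent is accepted if she and all previously accepted agents can be matched simultaneously. This produces a maximum matching. Let $P(N)$ be the probability that $x^*$ is accepted when her set of compatible resources is $N$. Let $p(A)$ be this probability after she relaxes $A$.

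**Problem MatchingAdvice.**

<u>Given:</u> The graph, $x^*$, $R$, $\rho$, $\Gamma$ and a budget $\beta$, of total length $\ell$.

<u>Requirement:</u> A set $A\subseteq R$ with $\rho(A)\le\beta$ that maximizes $p(A)$.

We write $A^*$ for an optimal solution. The *ratio* of $A$ is $p(A)/p(A^*)$, the quantity bounded in the analysis of greedy in [1]. Randomized algorithms must succeed with probability at least $2/3$. For unit costs we assume that $\beta\le|R|$ is an integer.

**Incompatibility types.** An instance is Multi-Choice-Single-Restriction (Multi-C-Single-R) if $|R'|=1$ for every pair in $\Gamma$. Then each restriction $i$ unlocks a set $N_i$, and $p(A)=P(N_0\cup\bigcup_{i\in A}N_i)$, where $N_0$ is the initial compatible set. The unrestricted type is called Multi-C-Multi-R. It includes the threshold-like instances of [1].

## 3 Preliminaries

For a set $S$ of agents, let $r(S)$ be the largest number of them that can be matched simultaneously. This is a matroid rank function [20], and it remains one if we add auxiliary agents. Let $\mathcal E(S)$ be the set of resources missed by some maximum matching of $S$. We write $S+x$ and $S-x$ for insertion and deletion.

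We generate the random order by giving the agents independent exponential arrival times of rate one. Let $S_t$ be the set of rivals that have arrived by time $t$. Its law $\mu_t$ includes each rival independently with probability $1-e^{-t}$.

**Lemma 1.**

1. *An additional agent $z$ with compatible set $N$ satisfies $r(S+z)>r(S)$ iff $N$ meets $\mathcal E(S)$. The set $\mathcal E(S)$ shrinks as $S$ grows.*
2. *$P(N)=\int_0^\infty e^{-t}\Pr[N\cap\mathcal E(S_t)\ne\varnothing]\,dt$.*
3. *Given $\zeta\in(0,1)$, we can sample a list of subsets of $\mathbb Y$ in time $\mathrm{poly}(\ell,1/\zeta)$ with the following property. Let $\hat P(N)$ be the fraction of listed sets that meet $N$. With probability at least $2/3$, we have $|\hat P(N)-P(N)|\le\zeta P(N)$ for all $N$.*

**Proof.** A matching of $S+z$ of size $r(S)+1$ consists of an edge $zy$ and a maximum matching of $S$ that misses $y$. Taking $N=\{y\}$ and using submodularity of $r$ gives the rest of Part 1.

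Agent $x^*$ is accepted iff she raises the rank of the set $S$ of her predecessors. Conditioning on her arrival time gives Part 2.

For Part 3, list $\mathcal E(S)$ for $\lceil3n(m+2)/\zeta^2\rceil$ independent orders. Every nonempty $N$ has $P(N)\ge1/n$, since $x^*$ may come first. Apply the Chernoff bound and a union bound over the $2^m$ sets $N$. ∎

We write $\hat p$ for the resulting estimate of $p$. In the Multi-C-Single-R case, $p$ and $\hat p$ are coverage functions, hence monotone and submodular.

**Star markets.** In a *star market*, each resource has $d$ rivals compatible with it alone. Let $P_j$ be $P(N)$ for $|N|=j$. Then $P_j=\mathbb E[1-e^{-T}]$, where $T$ is the maximum of $j$ independent exponentials of rate $d$. Equivalently, $T$ is a sum of independent exponentials of rates $d,2d,\dots,jd$. Hence
$$\frac{H_j}{d+H_j}\le P_j=1-\prod_{i=1}^j\Big(1+\frac1{di}\Big)^{-1}\le\frac{H_j}d .$$
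In particular, when $d=m$,
$$\frac{P_j}{P_m}\le\Big(1+\frac{H_m}m\Big)\frac{H_j}{H_m}.\tag{1}$$

## 4 Logarithmic Returns

Fix any market and any sets $N_0,N_1,\dots,N_K\subseteq\mathbb Y$, which we call *options*. For $I\subseteq[K]=\{1,\dots,K\}$, let $f(I)=P(N_0\cup\bigcup_{i\in I}N_i)$. Assume $f([K])>0$, and put
$$\delta_i=1-\frac{f([K]-i)}{f([K])},\qquad\delta=\sum_{i=1}^K\delta_i .$$
Submodularity gives $\delta\le1$, and for additive functions equality holds however small the $\delta_i$ are. Random priority is much more constrained. We use the convention $0\ln(1/0)=0$.

**Theorem 1.** *Under random priority,*
$$\sum_{i=1}^K\delta_i\ln\frac1{\delta_i}\le1+\delta+3\delta\ln\frac1\delta .$$

**Proof (Idea):** Option $i$ matters only while it is the last one available. An isoperimetric inequality shows that if the identity of the last option is hard to predict, this period is short. To apply it, we use the fact that one arrival changes a matroid rank by at most one. See Appendix A. □

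The matroid structure is essential. Imagine $K$ rivals, with option $i$ available until some rival other than the $i$th arrives. This rule is monotone, yet it gives $\delta_i=1/(2K)$ and violates the inequality for large $K$.

For $L\ge e^9$, define $\lambda(L)=\ln L-3\ln\ln L-1$. Note that $\lambda(L)\ge1$.

**Corollary 1.** *For $L\ge e^9$, those $\delta_i$ that are at most $1/L$ sum to at most $1/\lambda(L)$.*

**Proof.** Merge the other options into $N_0$. This does not change the remaining $\delta_i$. If $\delta\le1/\ln L$, we are done. Otherwise Theorem 1 gives $\delta\ln L\le1+\delta+3\delta\ln\ln L$. ∎

**Theorem 2.** *There is an absolute constant $c_0$ such that, for $3\le k\le K$, some $I\subseteq[K]$ of size $k$ satisfies*
$$f(I)\ge\frac{\ln k-c_0\ln\ln k}{\ln K}\,f([K]).$$

**Proof.** By enlarging $c_0$ we may assume that $k$ is large. We delete options one at a time. When $j>k$ remain, define the $\delta_i$ for these options and put $L=j/\ln j$. At most $L$ of them exceed $1/L$. By Corollary 1, some option has
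$$\delta_i\le\frac1{(j-L)\lambda(L)}=\frac1{j\ln j}+O\Big(\frac{\ln\ln j}{j\ln^2j}\Big).$$
Delete it. Summing $-\ln(1-\delta_i)$ over $j=k+1,\dots,K$ gives
$$\ln\frac{f([K])}{f(I)}\le\ln\ln K-\ln\ln k+O\Big(\frac{\ln\ln k}{\ln k}\Big).\qquad∎$$

By (1), no fraction larger than $(\ln k+O(1))/\ln K$ can be guaranteed.

The next lemma says that options of small marginal value can be discarded at random with little loss. Let $B_s$ contain each element of $B$ independently with probability $s$.

**Lemma 2.** *In a Multi-C-Single-R instance, let $B,C\subseteq R$ be disjoint and let $L\ge e^9$. Suppose $p(C+i)\le(1+1/L)p(C)$ for all $i\in B$. Then, for $0<s\le1$,*
$$\mathbb E\,p(C\cup B_s)\ge s^{1/\lambda(L)}\,p(C\cup B).$$

**Proof.** If $p(C)=0$, both sides vanish. Otherwise let $\phi(s)$ be the left side. Differentiation gives
$$s\phi'(s)=\mathbb E\sum_{i\in B_s}\big(p(C\cup B_s)-p(C\cup B_s-i)\big).$$
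By submodularity, each summand is at most $p(C)/L\le p(C\cup B_s)/L$. Apply Corollary 1 to each outcome of $B_s$, with the resources unlocked by $C$ included in $N_0$. This gives $s\phi'(s)\le\phi(s)/\lambda(L)$. Now integrate $\phi'/\phi$ from $s$ to $1$. ∎

## 5 Hardness Results

The randomized Exponential Time Hypothesis (rETH) implies, by sparsification [19], that 3-SAT with $v$ clauses has no bounded-error algorithm running in time $2^{o(v)}$.

**Theorem 3.** *Consider Multi-C-Single-R instances with unit costs.*

1. *Unless NP $\subseteq$ BPP, for no constant $c<c^*$ does a randomized polynomial-time algorithm have ratio $1-c/\ln\beta$ for all sufficiently large $\beta$.*
2. *Under rETH, there is a constant $a>0$ such that no algorithm, given $\varepsilon$ as input, achieves ratio $1-\varepsilon$ in time $\ell^{O(2^{a/\varepsilon})}$.*

**Proof (Idea):** In a star market, unlocking only a $1-1/e$ fraction of the resources subtracts about $c^*$ from $H_m$. See Appendix B. □

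**Theorem 4.** *Assume rETH and consider Multi-C-Multi-R instances. For constants $0<\theta<\theta'\le1$, no algorithm achieves ratio $\theta'$ in time $\ell^{O(m^\theta)}$. No polynomial-time algorithm achieves ratio $3\ln\ln m/\ln m$ for all sufficiently large $m$.*

**Proof (Idea):** We construct star markets in which it is hard to tell whether all $m$ resources can be unlocked, or only $m^{\tau+o(1)}$ of them. See Appendix B. □

## 6 Algorithms

### 6.1 Multi-Choice-Single-Restriction

The greedy algorithm of [1] takes $\beta$ steps, each relaxing the restriction that increases $p$ most.

**Theorem 5.** *On Multi-C-Single-R instances with unit costs and an oracle for $p$, greedy has ratio at least $1-(1+o(1))/\ln\beta$ as $\beta\to\infty$.*

**Proof.** Let $A_j$ be the set after $j$ steps and let $v_j=p(A_j)/p(A^*)$. Put $k=\lceil\beta/\ln\beta\rceil$ and $\lambda=\lambda(k)$. Greedy increments do not increase, so $v_{j+1}-v_j\le v_j/k$ for $k\le j<\beta$. Thus Lemma 2 applies with $C=A_j$ and $B=A^*\setminus A_j$. Together with submodularity, it gives
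$$v_j+s\beta(v_{j+1}-v_j)\ge s^{1/\lambda}\ge1+\frac{\ln s}\lambda\qquad(0<s\le1).$$

Let $s_j=\exp(1-\lambda(1-v_j))$. If some $s_j\ge1$, then $v_\beta\ge1-1/\lambda$ and we are done. Otherwise, substituting $s=s_j$ yields $\lambda(v_{j+1}-v_j)\ge1/(\beta s_j)$, and so $s_{j+1}\ge s_j+1/\beta$. Hence $s_\beta\ge1-k/\beta$, and
$$v_\beta=1-\frac{1-\ln s_\beta}{\lambda}\ge1-\frac{1+o(1)}{\ln\beta}.\qquad∎$$

To obtain the optimal constant, handle arbitrary costs and remove the oracle, we use the following procedure.

> **Algorithm 1: Completing a core**
>
> **Input:** An integer $k\ge2e^9$, an estimate $\hat p$ from Lemma 1 with $\zeta=1/(8k)$, and a core $C\subseteq R$ with $\rho(C)\le\beta$.
>
> 1. Let $R_C=\{i\notin C:\hat p(C+i)\le(1+1/k)\hat p(C)\}$.
> 2. For $w\in[0,1]^{R_C}$, let $F(w)=\mathbb E\,\hat p(C\cup W)$, where $W$ contains each $i$ independently with probability $w_i$. Let $\Phi(w)=F\big((1-e^{-w_i})_i\big)$.
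> 3. Maximize $\Phi$ to within a factor $1-1/k$, subject to $\sum_i\rho(i)w_i\le\beta-\rho(C)$.
> 4. Round $w$ until at most one coordinate is fractional, preserving its cost and not decreasing $F$.
> 5. Return $A=C\cup\{i:w_i=1\}$.

**Theorem 6.** *For Multi-C-Single-R instances, randomized algorithms without an oracle achieve the following.*

1. *For unit costs, ratio $1-(c^*+o(1))/\ln\beta$ as $\beta\to\infty$, in polynomial time.*
2. *For arbitrary costs and any $\varepsilon\in(0,1)$, ratio $1-\varepsilon$ in time $\ell^{2^{O(1/\varepsilon)}}$.*

**Proof (Idea):** The function $\Phi$ is concave. For a suitable core, maximizing it is nearly as good as adding a random $1-1/e$ fraction of $A^*$. Lemma 2 bounds the loss. See Appendix C. □

### 6.2 Multi-Choice-Multi-Restriction

Here $p$ need not be submodular, but Theorem 2 still applies to the unlocked resources.

**Theorem 7.** *For Multi-C-Multi-R instances with arbitrary costs and any $3\le k\le m$, a randomized algorithm achieves ratio $(\ln k-O(\ln\ln k))/\ln m$ in time $\ell^{O(k)}$. In particular, for fixed $\theta\in(0,1)$, ratio $\theta-o(1)$ as $m\to\infty$ is achievable in time $\ell^{O(m^\theta)}$.*

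**Proof.** For each collection of at most $k$ pairs from $\Gamma$, form the union of their restriction sets. Return the affordable union that maximizes $\hat p$, computed with $\zeta=1/k$.

Suppose $A^*$ unlocks $K\le m$ resources. If $K\le k$, select all of them. Otherwise treat each as an option and select $k$ by Theorem 2. Each selected resource has a pair in $\Gamma$ whose restriction set lies in $A^*$. The union of these sets is affordable and is examined by the algorithm. Estimation loses a further factor of at worst $1-2/k$. ∎

## 7 Limitations and Future Work

The bounds that depend on $\beta$ are asymptotic, and they do not improve on $1-1/e$ for small budgets. It would be useful to know whether Theorem 2 holds with the exact factor $H_k/H_K$. We also do not know whether greedy attains the constant $c^*$. The experiments of [1] apply the Hopcroft–Karp algorithm to a shuffled input. That lottery can differ from random priority, and we do not analyze it.

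Both the lottery and the measure of quality matter, as two variants of the reduction for Theorem 3 show.

- Under the uniform lottery with $d=m^2$, unlocking $j\le m$ resources gives probability $j/(m^2+j)$.
- Under random priority with $d=1$ and $m^2$ additional, initially compatible resources, the *gain* $p(A)-p(\varnothing)$ is $j/((m^2+1)(m^2+j+1))$.

Both quantities are asymptotically proportional to $j$, so for both it is NP-hard to achieve a constant ratio above $1-1/e$. Theorem 6(2) does approximate the gain within an additive $\varepsilon$. It also approximates the gain within a factor $1-\varepsilon$ when the agent starts with no compatible resource.

# Appendix

## A Additional Material for Section 4

### I. An Isoperimetric Inequality

For a family $U\subseteq2^X$, define
$$\mathrm{out}_t(U)=\sum_{x\in X}\mu_t\{S:S\in U,\ S+x\notin U\},\qquad \mathrm{in}_t(U)=\sum_{x\in X}\mu_t\{S:S\notin U,\ S+x\in U\}.$$
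Each absent rival arrives at rate one. These quantities are therefore the expected rates at which $S_t$ leaves and enters $U$.

**Lemma 3.** *Let $t>0$ and $\eta\ge0$. Suppose $\varphi:2^X\to(0,\infty)$ satisfies $\varphi(S+x)\le e^\eta\varphi(S)$ for all $S$ and $x$. Then for every $U$, with expectations taken under $\mu_t$,*
$$\mathbb E[\mathbf 1_U\ln\varphi]-\mu_t(U)\ln\mathbb E\varphi\le t\big(\mathrm{out}_t(U)+\eta\,\mathrm{in}_t(U)\big).$$

**Proof.** We use induction on $|X|$. The cases $X=\varnothing$ and $U=\varnothing$ are trivial.

Fix $x\in X$ and put $q=e^{-t}$. Let $U^0,\varphi^0$ be the sections on $X-x$ with $x$ absent, and let $U^1,\varphi^1$ be those with $x$ present. Put
$$u_b=\mu_t(U^b),\qquad g_b=\ln\mathbb E\varphi^b,\qquad u=qu_0+(1-q)u_1,\qquad w=qu_0/u .$$
The hypothesis gives $g_1\le g_0+\eta$. We have
$$\mathrm{out}_t(U)\ge q\,\mathrm{out}_t(U^0)+(1-q)\,\mathrm{out}_t(U^1)+q(u_0-u_1)^+.$$
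The same holds for $\mathrm{in}_t$, with last term $q(u_1-u_0)^+$. Also $q(u_0-u_1)=u(w-q)/(1-q)$. After applying the induction hypothesis to both sections and dividing by $u$, it remains to prove
$$\Psi(w):=wg_0+(1-w)g_1-\ln\big(qe^{g_0}+(1-q)e^{g_1}\big)\le\frac t{1-q}\Big((w-q)^++\eta(q-w)^+\Big).$$

The function $\Psi$ is affine in $w$. Jensen's inequality gives $\Psi(q)\le0$, and clearly $\Psi(1)\le\ln(1/q)=t$. This settles the case $w\ge q$. The slope of $\Psi$ is $g_0-g_1\ge-\eta$, so $\Psi(w)\le\eta(q-w)$ for $w<q$. Since $t\ge1-q$, this settles the other case. ∎

### II. Proof of Theorem 1

Write $\bar f=f([K])$. We may assume $\delta>0$. Fix $\eta\in(0,1]$.

<u>Step 1: The last option.</u> Call $i\in\{0,\dots,K\}$ *alive* at $S\subseteq X$ if $N_i$ meets $\mathcal E(S)$. The set of alive options shrinks as $S$ grows. Let $T\le\infty$ be the first time at which no option is alive at $S_t$. For $i\ge1$, let $U_i$ be the family of sets at which $i$ is the only alive option, and let $a_i(t)=\mu_t(U_i)$. By Lemma 1,
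$$\bar f=\int_0^\infty e^{-t}\Pr[T>t]\,dt=\mathbb E[1-e^{-T}],\qquad\int_0^\infty e^{-t}a_i(t)\,dt=\bar f\delta_i .$$
All sums over $i$ below are restricted to those $i\ge1$ with $\delta_i>0$.

The path $(S_t)$ visits at most one of the families $U_i$, and it does so during a single interval. If $\pi_i$ is the probability that it visits $U_i$, then
$$a_i(t)\le\pi_i,\qquad\sum_i\pi_i\le1.\tag{2}$$
Over all $i$ together, the path makes at most one entry and at most one exit. Each occurs at a time $s\le T$, and $se^{-s}\le1-e^{-s}\le1-e^{-T}$. Taking expectations gives
$$\sum_i\int_0^\infty te^{-t}\,\mathrm{out}_t(U_i)\,dt\le\bar f,\qquad\sum_i\int_0^\infty te^{-t}\,\mathrm{in}_t(U_i)\,dt\le\bar f.\tag{3}$$

<u>Step 2: Test functions.</u> Add auxiliary agents $Z=\{z_0,\dots,z_K\}$, where $z_j$ has compatible set $N_j$. By Lemma 1, option $j$ is alive at $S$ iff $z_j$ is outside the matroid span of $S$. Define
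$$D(S)=r(S\cup Z)-r(S),\qquad V_i=\{S\subseteq X:r(S\cup Z)>r(S\cup Z-z_i)\}.$$
We need five facts.

- (a) $D(S)=0$ iff no option is alive at $S$, since both statements say that $S$ spans $Z$.
- (b) $D(S+x)\ge D(S)-1$, since $r$ is monotone and $r(S+x)\le r(S)+1$.
- (c) $V_i$ is closed under taking subsets, by submodularity of $r$.
- (d) $S$ belongs to at most $D(S)$ of the families $V_i$. Indeed, some $Z'\subseteq Z$ of size $D(S)$ has $r(S\cup Z')=r(S\cup Z)$, and $S\in V_i$ forces $z_i\in Z'$.
- (e) If $S\in U_i$, then $S$ spans $Z-z_i$ but not $z_i$. Hence $D(S)=1$ and $S\in V_i$.

Let
$$\varphi_i(S)=\mathbf 1_{V_i}(S)\,e^{-\eta(D(S)-1)},\qquad b_i(t)=\mathbb E\,\varphi_i(S_t).$$
By (b) and (c), $\varphi_i(S+x)\le e^\eta\varphi_i(S)$. By (e), $\varphi_i=1$ on $U_i$, so $b_i(t)\ge a_i(t)>0$ for $t>0$. Apply Lemma 3 to $\varphi_i+\epsilon$ and let $\epsilon\downarrow0$. This gives
$$a_i(t)\ln\frac1{b_i(t)}\le t\big(\mathrm{out}_t(U_i)+\eta\,\mathrm{in}_t(U_i)\big).$$
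Multiply by $e^{-t}$, integrate, sum over $i$ and use (3):
$$\sum_i\int_0^\infty e^{-t}a_i\ln\frac1{b_i}\,dt\le(1+\eta)\bar f.\tag{4}$$

By (d), $\sum_i\varphi_i\le De^{-\eta(D-1)}\le e^{\eta-1}/\eta\le1/\eta$. By (a), this sum vanishes when no option is alive. Therefore $\sum_ib_i(t)\le\Pr[T>t]/\eta$, and
$$\sum_i\int_0^\infty e^{-t}b_i\,dt\le\bar f/\eta.\tag{5}$$

<u>Step 3: Entropy.</u> By (2), $\ln(1/b_i)\ge\ln(a_i/b_i)+\ln(1/\pi_i)$. The log-sum inequality, applied jointly over $i$ and $t$ and combined with (5), gives
$$\sum_i\int_0^\infty e^{-t}a_i\ln\frac{a_i}{b_i}\,dt\ge\bar f\delta\ln(\delta\eta).$$
The log-sum inequality and (2) also give $\sum_i\delta_i\ln(\delta_i/\pi_i)\ge\delta\ln\delta$. Hence
$$\sum_i\int_0^\infty e^{-t}a_i\ln\frac1{\pi_i}\,dt\ge\bar f\Big(\sum_i\delta_i\ln\frac1{\delta_i}+\delta\ln\delta\Big).$$
Substituting both bounds into (4), we obtain
$$\sum_i\delta_i\ln\frac1{\delta_i}+\delta\ln(\delta^2\eta)\le1+\eta .$$
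Taking $\eta=\delta$ completes the proof. ∎

## B Additional Material for Section 5

### I. Proof of Theorem 3

We use the following form of Feige's theorem [15], given in [16, Proposition 3.2]. Fix $0<\xi<1/e$. Given an integer $b$ and a family of subsets of a universe $W$, each of size $|W|/b$, it is NP-hard to distinguish these cases:

- **Yes:** Some $b$ sets cover $W$.
- **No:** For every $s\le2$, any $sb$ sets cover at most a $1-e^{-s}+\xi$ fraction of $W$.

The tangent to $1-e^{-s}$ at $s=1$ is $1+(s-2)/e$, which is at least $1$ for $s\ge2$. So in the No case, for every $s\ge0$, any $sb$ sets cover at most a $1+(s-2)/e+\xi$ fraction.

Take $Q=|W|^{\lceil1/\xi\rceil}$ disjoint copies of the instance. Their $m=Q|W|$ elements become the resources of a star market with $d=m$. Initially $x^*$ is compatible with none of them. Each set becomes a unit-cost restriction that unlocks its elements. The budget is $\beta=Qb$, so $\beta\le m$ and $\ln m\le(1+\xi)\ln\beta$.

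In the Yes case all $m$ resources can be unlocked. In the No case, averaging the affine bound over the copies shows that at most $\alpha m$ can be unlocked, where $\alpha=1-1/e+\xi$. By (1), as $|W|\to\infty$,
$$\frac{P_{\lfloor\alpha m\rfloor}}{P_m}\le1-\frac{\ln(1/\alpha)-o(1)}{(1+\xi)\ln\beta}.$$

Given $c<c^*$, choose $\xi$ so that $\ln(1/\alpha)>(1+\xi)c$. On large Yes instances, any solution of ratio $1-c/\ln\beta$ then unlocks more than $\alpha m$ resources. Counting the unlocked resources distinguishes the two cases. This proves Part 1.

For Part 2, take $c=0.4$ and start from a 3-SAT formula with $v$ clauses. The composed reduction has $\beta,\ell\le v^{O(1)}$. Put $\varepsilon=0.4/\ln\beta$. For a small enough constant $a$, we have $2^{a/\varepsilon}\le\sqrt v$. The supposed algorithm would then decide satisfiability in time $2^{O(\sqrt v\log v)}$. ∎

### II. Proof of Theorem 4

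We use Dinur's quasi-linear PCP theorem [18]. For some constant $\gamma>0$, a 3-SAT formula with $v$ clauses can be transformed in polynomial time into one with $w$ clauses, where $v\le w\le v\,\mathrm{polylog}\,v$. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\gamma w$ of the new clauses. By repeating literals, we may assume that each clause has exactly three.

<u>Restrictions.</u> Each variable $u$ that occurs contributes two restrictions, $u$ and $\bar u$. Each costs the number of occurrences of that variable. The budget is $3w$.

<u>Tests.</u> There are $4w$ tests: the $w$ clauses, and a test $\{u,\bar u\}$ for each occurrence of each variable $u$. A set $A$ *passes* a test if it contains one of the test's literals. A satisfying assignment is affordable and passes every test.

Suppose the formula is unsatisfiable. Let an affordable set $A$ fail $e_1$ clause tests and $e_2$ occurrence tests. Let $e_3$ count the occurrences of variables with both literals in $A$. Then $\rho(A)=3w-e_2+e_3$, so $e_3\le e_2$. Take an assignment that agrees with $A$ on the variables with exactly one literal in $A$. It violates at most $e_1+e_3$ clauses. Hence $e_1+e_2\ge\gamma w$, and $A$ fails at least a $\gamma/4$ fraction of the tests.

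<u>Resources.</u> Take a star market with $m>6w$ resources and $d=m$, none initially compatible with $x^*$. Give each resource $h=\lceil(4/\gamma)\ln m\rceil$ independent, uniformly random tests. It is unlocked when all of these are passed. Each resource needs at most $3^h=m^{O(1)}$ pairs in $\Gamma$, so the instance can be built in time $m^{O(1)}$.

In the satisfiable case all resources can be unlocked. In the unsatisfiable case, a fixed affordable $A$ unlocks each resource independently with probability at most $1/m$. It therefore unlocks $6w$ or more with probability at most $\binom m{6w}m^{-6w}\le1/(6w)!$. There are at most $2^{6w}$ sets $A$. So with probability $1-o(1)$, no affordable set unlocks $6w$ resources.

Consequently, any algorithm with ratio greater than $P_{6w}/P_m$ gives a bounded-error test for satisfiability.

For the first claim, fix $\tau\in(\theta,\theta')$ and let $m=\lceil v^{1/\tau}\rceil$. By (1), $P_{6w}/P_m\le\tau+o(1)<\theta'$, while $\ell^{O(m^\theta)}=2^{o(v)}$.

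For the second claim, let $m=\lceil e^{\sqrt v}\rceil$. Then $P_{6w}/P_m\le(2+o(1))\ln\ln m/\ln m$, while $\ell^{O(1)}=2^{O(\sqrt v)}$. ∎

## C Additional Material for Section 6

We assume throughout that $\hat p$ has the accuracy stated in Lemma 1.

### I. Analysis of Algorithm 1

**Lemma 4.** *Algorithm 1 runs in time $\mathrm{poly}(\ell,k)$ and returns an affordable set $A$. If $B\subseteq R_C$, $0<s\le1$ and $s\rho(B)\le\beta-\rho(C)$, then*
$$p(A)\ge(1-3/k)\,(1-e^{-s})^{1/\lambda(k/2)}\,p(C\cup B).$$

**Proof.** If $\hat p(C)=0$, then $p(C\cup R_C)=0$ and the claim is trivial. Otherwise $\Phi\ge\hat p(C)\ge1/(2n)$.

The function $F$ is an average over the sampled sets of Lemma 1. Each sample contributes either the constant $1$ or a term $1-\prod_{i\in J}(1-w_i)$ for some $J\subseteq R_C$. The corresponding term of $\Phi$ is $1$ or $1-\exp(-\sum_{i\in J}w_i)$. Hence $\Phi$ is concave and $\Phi\le F$. Step 3 is a concave maximization for which additive accuracy $1/(2nk)$ suffices, so it takes polynomial time.

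For Step 4, take two fractional coordinates $i$ and $j$. Adding $\tau/\rho(i)$ to $w_i$ and subtracting $\tau/\rho(j)$ from $w_j$ preserves the cost. Each term of $F$ is convex in $\tau$. So one endpoint of the feasible interval for $\tau$ does not decrease $F$, and it makes a coordinate integral. Repeat until at most one coordinate is fractional.

If a fractional coordinate $i$ remains, submodularity gives
$$F(w)\le\hat p(A+i)\le\hat p(A)+\hat p(C)/k\le(1+1/k)\,\hat p(A).$$
If none remains, then $F(w)=\hat p(A)$. The vector $s\mathbf 1_B$ is feasible in Step 3, so in either case
$$p(A)\ge\frac{(1-1/k)(1-\zeta)}{(1+1/k)(1+\zeta)}\,\mathbb E\,p(C\cup B_{1-e^{-s}})\ge(1-3/k)\,\mathbb E\,p(C\cup B_{1-e^{-s}}).$$

Finally, every $i\in R_C$ satisfies
$$p(C+i)\le(1+1/k)\frac{1+\zeta}{1-\zeta}\,p(C)\le(1+2/k)\,p(C).$$
Apply Lemma 2 with $L=k/2$. ∎

### II. Proof of Theorem 6

Suppose $C$ consists of the first $k$ greedy choices for $\hat p$ from a set $R'\subseteq R$. Each remaining element of $R'$ has marginal value at most each of the $k$ greedy increments, hence at most $\hat p(C)/k$. Therefore $R'\setminus C\subseteq R_C$.

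<u>Part 1.</u> For large $\beta$, let $k=\lceil\beta/\ln\beta\rceil$. Choose $C$ greedily from $R$ and run Algorithm 1. Lemma 4 applies with $B=A^*\setminus C$ and $s=1-k/\beta=1-o(1)$. Since $\lambda(k/2)=(1-o(1))\ln\beta$, the ratio is at least
$$(1-3/k)(1-e^{-s})^{1/\lambda(k/2)}=1-\frac{c^*+o(1)}{\ln\beta}.$$

<u>Part 2.</u> Run Algorithm 1 on every affordable core of size at most $k$, using the same estimate $\hat p$. Return the output with the largest value of $\hat p$.

If $|A^*|\le k$, then $A^*$ is itself one of the cores. Otherwise, one core $C$ consists of the first $k$ greedy choices from $A^*$. For this core, Lemma 4 applies with $B=A^*\setminus C$ and $s=1$. The final comparison loses a factor of at worst $1-2\zeta$, so the ratio is $1-O(1/\ln k)$.

A suitable $k=2^{O(1/\varepsilon)}$ makes the ratio at least $1-\varepsilon$, and the running time is $\ell^{O(k)}$. ∎
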